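# Prior Information Makes Sparse Estimation With Random Signs Quasi-Polynomial for Arbitrarily Correlated Pilots

Claude

*Autonomous unpublished manuscript*

***Abstract*— Guarantees for sparse recovery with a partly known support normally require well-conditioned pilots. We show that such prior information can replace conditioning and remove the need for exponential search. At most K users choose arbitrary pilots out of M, and their gains have arbitrary bounded magnitudes and independent random signs. Each user's pilot index is reported to the receiver with probability at least p, independently of the other reports, the signs and the noise. Suppose that the dimensions and the signal-to-noise ratio are polynomial in M. For every pilot matrix, we estimate the noiseless received signal within a polylogarithmic factor of the oracle risk, in time exp(O(p⁻¹ ln⁷M)). Without any reports, the same risk is attained in time exp(O(√K ln^{7/2}M)). For Gaussian pilots with any known covariance of polynomial condition number, K·polylog(M) noiseless symbols determine the channel exactly within the same time bounds, provided that the active pilots are distinct and the gains have polynomial dynamic range. The running times are not polynomial, and for a general fixed matrix we estimate the received signal rather than the channel.**

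***Index Terms*— Compressive sensing, prior information, massive access, sparse linear regression, computational complexity.**

## I. Introduction

IN grant-free access, a base station (BS) receives the superposition of a few pilots from a large pool. Bai *et al.* [1] proposed returning the indices confirmed by a cyclic redundancy check (CRC) to the channel estimator. They also asked whether a better receiver can succeed when the pilots violate the restricted isometry property (RIP). Their guarantee, built on [2] and [4], still requires the RIP after a linear preconditioning. The analyses of weighted recovery with a partly known support require it too [2], [3].

Conditioning is not a statistical obstacle to estimating the received signal. With K users, M pilots and noise variance ν², exhaustive search has risk O(ν²K ln M) for every matrix [5]. However, its cost is exponential in K, even after half of the support is revealed.

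Faster methods with this risk need structure. The classical results for random signs assume incoherent pilots and a random support [6], [7]. Preconditioning handles special covariances, such as those with low treewidth or few outlying eigenvalues [8], [9]. For worst-case gains, finding an approximately sparsest fit is hard under complexity assumptions [10], [11].

The closest general result is that of Chandrasekaran, Meka and Stavropoulos [12]. It covers every matrix in polynomial time, provided that the support is uniformly random. Its risk bound grows as K² and linearly with the signal amplitude. For arbitrary signals, [12] records as open whether o(M) measurements and time M^{o(K)} can be achieved together.

We obtain such guarantees for every support when the signs of the gains are independent and random. Independent fading phases provide these signs, and so does one private scrambling bit per user. The contributions are as follows.

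1) For every pilot matrix, independent reports of a constant fraction of the active indices give a nearly optimal estimate of the received signal in quasi-polynomial time, at polynomial signal-to-noise ratio (SNR).
2) Without reports, the exponent of the running time falls from K to √K, up to logarithmic factors.
3) For Gaussian pilots with a known covariance, the receiver recovers the channel itself. The pilot length is nearly linear in K and polylogarithmic in the condition number and the dynamic range.
4) Under Poisson traffic with a known law of pilots and symmetric bounded gains, the BS can generate the reports itself.

To our knowledge, no earlier algorithm attains these error bounds in time M^{o(K)} under these assumptions.

We use several known tools: Fourier analysis on the cube [13], conjugate directions [14], Dantzig-selector constraints [15], dyadic aggregation [16] and the splitting of a Gaussian observation [17]. The new step is to obtain search directions by rerunning the receiver on shifted observations, and to use the reports to keep those directions well conditioned.

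Section II gives the model and Section III the receiver. Sections IV and V state the results and their applications, and Section VI concludes. The main proofs are in the appendices.

We write ‖·‖ for the Euclidean norm. For random vectors, $(X,Y)=\mathbb E\langle X,Y\rangle$ and $|||X|||^2=(X,X)$. The letters C and c denote positive absolute constants.

## II. System Description

### A. System Model

Let $\mathbf P\in\mathbb R^{d\times M}$ be any known matrix with unit columns $\mathbf p_j$. There are at most K active users. User i has pilot index $j_i$ and gain $\varepsilon_i a_i$, so that

$$\mathbf f=\mathbf{Ph}=\sum_i\varepsilon_i a_i\mathbf p_{j_i}.\tag{1}$$

The indices, which may repeat, and the magnitudes $a_i\in[0,H]$ are fixed and unknown. The signs $\varepsilon_i$ are independent and uniform on {±1}. With $\mathbf w$ standard Gaussian and ν > 0, we consider two observations.

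*Model I (arbitrary pilots):* $\mathbf y_p=\mathbf f+\nu\mathbf w$. The pilot length is $l_p=d$.

*Model II (correlated Gaussian pilots):* $\mathbf y_p=\mathbf{Gf}+\nu\mathbf w$, where $\mathbf G\in\mathbb R^{l_p\times d}$ is known and has independent standard Gaussian entries. The pilot matrix is $\mathbf{GP}$, whose rows have covariance $\mathbf P^T\mathbf P$.

The index $j_i$ is *reported* to the BS with probability $p_i\ge p$, independently across users. No gain is reported, and p = 0 is allowed. A fixed list of false reports can be included as users with $a_i=0$ and $p_i=1$. The reports, the signs, $\mathbf G$ and $\mathbf w$ are independent. This is an idealization, since CRC outcomes computed from $\mathbf y_p$ itself need not have this independence.

The BS knows K, H, ν and p. With $\Gamma_0$ a large absolute constant, put

$$\Gamma=\Gamma_0+d+l_p+M+K+H/\nu,\qquad \ell=\ln\Gamma .$$

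Running time counts real arithmetic operations, random draws, and convex quadratic programs of size $\Gamma^{O(1)}$.

### B. CS-Based Receiver

In Model I, least squares on K known, linearly independent pilots has risk ν²K. We call this the oracle risk. Without conditions on $\mathbf P$, the standard bound for ℓ₁ regularization is of order $\nu KH\sqrt{\ln M}$. Our aim is to replace the factor H/ν between these two bounds by a polylogarithm.

## III. Advanced Receiver With Prior Information

### A. Parameters and Data Blocks

Choose large absolute constants $C_1,C_2,C_3,C_4,\Gamma_0$, in this order. The receiver has $J=\lceil4\log_2\Gamma\rceil$ stages of T layers each. Here T is the least power of two with

$$T\ge C_3\min\{\ell^{3/2}\sqrt K,\ \ell^5/p\}.\tag{2}$$

Put $n=JT$ and $\Lambda=\lceil\Gamma^{C_1}\rceil$. Then $J\le6\ell$, $T\le\Gamma$ and $3+\log_2T\le2\ell$. The noise levels and the set of shifts are

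$$\sigma_s=2^{J-s}\nu,\qquad \mathcal V=\{2a\mathbf p_j:\ j\le M,\ a\in\nu\Gamma^{-8}\mathbb Z,\ |a|\le H\}.$$

A *sibling pair* (I, I′) consists of the left and right halves of a dyadic subinterval of {0, …, T−1}.

Let Ω = 1 in Model I and Ω = $l_p$ in Model II. Set $\omega=\Omega/(J\log_2T)$, rounded down to a multiple of T in Model II. In each stage, every sibling pair receives its own data block b, of size $\omega_b=\omega|I|/T$. These sizes sum to at most Ω/2. Block 0 receives the remainder $\omega_0\ge\Omega/2$. The blocks have the form

$$\mathbf x_b=\mathbf B_b\mathbf f+\nu\mathbf w_b,$$

with independent standard Gaussian $\mathbf w_b$.

In Model II, $\mathbf B_b$ consists of $\omega_b$ rows of $\mathbf G$. In Model I, $\mathbf B_b=\sqrt{\omega_b}\,\mathbf I$. There the BS takes the unit vector $\boldsymbol\beta=(\sqrt{\omega_b})_b$ and a fresh standard Gaussian $\boldsymbol\xi$, and forms

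$$\mathbf x=\boldsymbol\beta\otimes\mathbf y_p+\nu\big((\mathbf I-\boldsymbol{\beta\beta}^T)\otimes\mathbf I\big)\boldsymbol\xi.$$

In both models we write the stacked blocks as $\mathbf x=\mathbf{Bf}+\nu\mathbf w$.

### B. Releasing the Prior Information

The reports are released gradually. Each reported user gets an independent uniform label $\tau_i\in\{1,\dots,n\}$, and the other users have $\tau_i=\infty$. For each layer g ≤ n, draw sets $\mathcal E_{g,1},\dots,\mathcal E_{g,\Lambda}$. Given the labels, all memberships are independent, with

$$\Pr(i\in\mathcal E_{g,\lambda})=\begin{cases}0,&\tau_i>g,\\ 1/2,&\tau_i=g,\\ 1/(2n),&\tau_i<g.\end{cases}\tag{3}$$

An *estimator* is a map $\Phi(\mathbf x,\mathcal E)\in\mathbb R^d$, where $\mathcal E$ is a set of reported users. Layer g applies the average

$$(\mathcal A_g\Phi)(\mathbf x,\mathcal E)=\frac1\Lambda\sum_{\lambda}\Phi(\mathbf x,\mathcal E\cup\mathcal E_{g,\lambda}).$$

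The initial estimator $\Phi_0(\mathbf x,\mathcal E)$ is the least-norm minimizer of $\|\mathbf x_0-\mathbf B_0\mathbf z\|$ over $\mathbf z\in\operatorname{span}\{\mathbf p_{j_i}:i\in\mathcal E\}$.

### C. The Recursive Estimator

*Definition 1 (Stage s):* Put $\sigma=\sigma_{s-1}$ and $\mathbf u_0=\Phi_{s-1}$. For t = 0, …, T−1, let $g=(s-1)T+t+1$ and define

$$\mathbf z_{t,t}=\mathcal A_g\mathbf u_t,\qquad \mathbf z_{k,t}=\mathcal A_g\mathbf z_{k,t-1}\quad(k<t).$$

For t ≥ 1, the value $\mathbf u_t(\mathbf x,\mathcal E)$ is obtained as follows. For each sibling pair with t ∈ I′ and each $\mathbf v\in\mathcal V$, form the test vector

$$\mathbf a_{I,\mathbf v}=\sum_{k\in I}\big[\mathbf z_{k,t-1}(\mathbf x+\mathbf{Bv},\mathcal E)-\mathbf v-\mathbf z_{k,t-1}(\mathbf x,\mathcal E)\big].\tag{4}$$

Let b be the block of this pair. With $\mathbf z^\circ=\mathbf z_{0,t-1}(\mathbf x,\mathcal E)$ and $\mathbf q=\mathbf x_b-\mathbf B_b\mathbf z^\circ$, set

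$$\mathbf c_I=\mathbf z^\circ+\mathbf B_b^T\mathbf q/\omega_b,\qquad \rho_I=C_2\hat\sigma\sqrt{\ell/\omega_b}.$$

Here $\hat\sigma=\sigma$ in Model I and $\hat\sigma=\|\mathbf q\|/\sqrt{\omega_b}$ in Model II. Let $\mathcal C_t$ be the polytope of all $\mathbf z$ such that

$$|\langle\mathbf z-\mathbf c_I,\mathbf a_{I,\mathbf v}\rangle|\le\rho_I\|\mathbf a_{I,\mathbf v}\|\ \text{ for all these }I,\mathbf v,\qquad \|\mathbf z-\Phi_0(\mathbf x,\mathcal E)\|_\infty\le\Gamma^7\nu.\tag{5}$$

Then $\mathbf u_t(\mathbf x,\mathcal E)$ is the projection of $\mathbf z_{t-1,t-1}(\mathbf x,\mathcal E)$ onto $\mathcal C_t$. If $\mathcal C_t$ is empty, it is $\Phi_0(\mathbf x,\mathcal E)$.

Finally, put $\bar{\mathbf z}=T^{-1}\sum_k\mathbf z_{k,T-1}$. With independent standard Gaussian vectors $\boldsymbol\xi_{s,\lambda}$, define

$$\Phi_s(\mathbf x,\mathcal E)=\frac1{2\Lambda}\sum_{\lambda,\pm}\bar{\mathbf z}\Big(\mathbf x\pm\tfrac{\sqrt3}{2}\sigma\boldsymbol\xi_{s,\lambda},\ \mathcal E\Big).\tag{6}$$

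**Algorithm 1** The Prior Information Aided Receiver

1. Form the blocks $\mathbf x$.
2. Draw all labels, sets $\mathcal E_{g,\lambda}$ and vectors $\boldsymbol\xi_{s,\lambda}$. Every recursive call uses these same draws.
3. Evaluate $\Phi_J(\mathbf x,\emptyset)$.
4. Return its projection $\hat{\mathbf f}$ onto the ball of radius KH centered at zero.

## IV. Theoretical Analysis

The first theorem places no condition on the unit-norm pilots or on the activity pattern.

*Theorem 1 (Arbitrary Pilots):* In Model I, with the random signs and reports of Section II-A, Algorithm 1 satisfies

$$\mathbb E\|\hat{\mathbf f}-\mathbf{Ph}\|^2\le C\nu^2K\ell^6 .$$

Its running time is at most

$$\exp\Big(C\min\big\{\ell^7/p,\ \ell^{7/2}\sqrt K\big\}\Big).\tag{7}$$

*Theorem 2 (Correlated Gaussian Pilots):* In Model II, with the same signs and reports, suppose that $l_p\ge C_4K\ell^6$. Then Algorithm 1 runs in time (7) and satisfies

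$$\mathbb E\|\hat{\mathbf f}-\mathbf{Ph}\|^2\le C\nu^2K\ell^6/l_p .$$

For example, let K be a fixed power of M and let Γ be polynomial in M. Reporting one percent of the users leaves exhaustive search exponential in K, whereas (7) becomes exp(O(ln⁷M)).

The estimate $\hat{\mathbf f}$ need not be a sparse combination of pilots, so the hardness results [10], [11] do not apply to it. For the same reason, Theorem 1 alone does not identify the active users.

Both theorems follow from a contraction bound for one stage. For the analysis, draw independent uniform selectors $\lambda_1,\dots,\lambda_n\in\{1,\dots,\Lambda\}$, and put

$$\mathcal E_{>g}=\bigcup_{g'>g}\mathcal E_{g',\lambda_{g'}},\qquad R_s=\mathbb E\big\|\Phi_s(\mathbf{Bf}+\sigma_s\mathbf w,\mathcal E_{>sT})-\mathbf f\big\|^2.$$

Thus $R_J$ is the risk before step 4 of Algorithm 1. Let $\mathcal S$ be the span of the active columns of $\mathbf P$.

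*Theorem 3 (Contraction):* Assume the setting of Theorem 1 or 2. Suppose that all $a_i\in\nu\Gamma^{-8}\mathbb Z$, and condition on a matrix $\mathbf B_0$ satisfying

$$\tfrac12\sqrt{\omega_0}\|\mathbf v\|\le\|\mathbf B_0\mathbf v\|\le2\sqrt{\omega_0}\|\mathbf v\|\qquad(\mathbf v\in\mathcal S).\tag{8}$$

If $\Delta^2\ge\max\{R_{s-1},\nu^2/\Gamma\}$, then

$$R_s\le\frac14\Big(1+\frac1J\Big)\Delta^2+\frac{CK\ell^5}{\Omega}\sigma_{s-1}^2 .$$

The mechanism is as follows. Among the shifts in (4) are those that flip the sign of one active user. The BS does not know which they are, but it tests them all. This makes successive errors nearly orthogonal with respect to the Laplacian of the cube of signs.

If the relevant eigenvalues of this Laplacian lie in [1, D], averaging about √D such errors reduces their size. One can always take D = K. Releasing a fraction p/n of the users per layer lowers D to about n/p. Up to logarithms, the condition n ≈ √D then reads n ≈ 1/p. The average (6) deals with the part of the error that does not depend on the signs.

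## V. Applications to mMTC

### A. Exact Channel Recovery

*Corollary 1:* Let the pilot matrix $\mathbf X$ have independent $\mathcal N(0,\boldsymbol\Sigma)$ rows. Assume that $\boldsymbol\Sigma$ is known, has unit diagonal, and has least eigenvalue at least 1/κ. Suppose that at most K ≤ M users have distinct pilots, magnitudes in $[h_{\min},H]$, and the signs and reports of Section II-A. For 0 < δ < 1/2, put

$$\ell_1=\ln\big(\Gamma_0+M\kappa H/(h_{\min}\delta)\big).$$

Then $l_p=\lceil CK\ell_1^6\rceil$ noiseless symbols suffice to recover $\mathbf h$ exactly with probability at least 1−δ. The running time is (7) with $\ell_1$ in place of ℓ.

*Proof:* Take $\mathbf P=\boldsymbol\Sigma^{1/2}$ and $\mathbf G=\mathbf{XP}^{-1}$. Add artificial noise with $\nu=ch_{\min}\sqrt{\delta/\kappa}$, so that $\ell=O(\ell_1)$. For small c, Theorem 2 gives

$$\mathbb E\|\mathbf P^{-1}\hat{\mathbf f}-\mathbf h\|^2\le C\kappa\nu^2\le\delta h_{\min}^2/4.$$

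By Markov's inequality, thresholding at $h_{\min}/2$ finds the support with probability at least 1−δ. Least squares on that support returns $\mathbf h$ almost surely. ∎

### B. Contention-Based Access

*Corollary 2:* In Model I, let the number of users be Poisson with known mean μ ≥ 1. Suppose that the users draw their pilots and magnitudes (at most H) independently from a law that the BS can sample, and have independent uniform signs. Put K = ⌈40μ⌉. Without reports, the BS achieves $\|\hat{\mathbf f}-\mathbf{Ph}\|^2\le C\nu^2\mu\ell^6$ with probability at least 0.9, in time $\exp(C\ell^7)$.

*Proof:* The BS simulates an independent population with the same law and adds its signal to $\mathbf y_p$. Given the combined population, each user is simulated with probability 1/2, independently. Treat the simulated users as reported, apply Theorem 1 with p = 1/2, and subtract their signal. Markov's inequality bounds by 1/20 both the probability of more than K users and that of an error above twenty times the risk bound. ∎

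Theorem 1 also covers complex pilots with circular Gaussian noise and independent, circularly symmetric gains bounded by H. Stacking real and imaginary parts gives 2K real users, whose signs are independent given their magnitudes. If each complex user is reported with probability p, the reports can be thinned into independent reports of probability p/2 for the two parts, because $1-(1-p/2)^2\le p$.

## VI. Conclusion

With independent random signs and polynomial SNR, a randomly reported constant fraction of the support makes nearly optimal signal estimation quasi-polynomial for every pilot matrix. For Gaussian pilots with a known, polynomially conditioned covariance, the same holds for channel recovery. The receiver is a complexity result and is not practical at present system sizes, so we report no simulations. Polynomial time, adversarial signs, and activity detection for every fixed matrix are not settled here.

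## Appendix A
## Properties of One Stage

Work under the hypotheses of Theorem 3. Fix s, and put $\sigma=\sigma_{s-1}$ and $\mathbf x=\mathbf{Bf}+\sigma\mathbf w$. With $g=(s-1)T+t+1$, define

$$\mathbf e_t=\mathbf u_t(\mathbf x,\mathcal E_{>g-1})-\mathbf f,\qquad \mathbf r_t=\mathbf z_{t,t}(\mathbf x,\mathcal E_{>g})-\mathbf f,\qquad \mathbf m_t=\mathbf e_t-\mathbf r_t .$$

Let $\mathcal F_t$ be generated by all random variables except $\lambda_1,\dots,\lambda_g$. These σ-fields decrease with t. By Definition 1,

$$\mathbf r_t=\mathbb E[\mathbf e_t|\mathcal F_t],\qquad \mathbf z_{k,t}(\mathbf x,\mathcal E_{>g})-\mathbf f=\mathbb E[\mathbf r_k|\mathcal F_t].\tag{9}$$

Hence the $\mathbf m_t$ are mutually orthogonal. Also $|||\mathbf e_0|||^2=R_{s-1}\le\Delta^2$.

Expand a random vector in the signs as $X=\sum_A\hat X_A\prod_{i\in A}\varepsilon_i$. Let $\varepsilon^{(i)}$ be ε with sign i flipped, and put

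$$\partial_iX=\tfrac12\big(X(\varepsilon)-X(\varepsilon^{(i)})\big),\qquad L=\sum_i\partial_i .$$

Then L multiplies $\hat X_A$ by |A|, and $(X,LX)=\sum_i|||\partial_iX|||^2$. These operators commute with conditioning on $\mathcal F_t$.

*Lemma 1 (Symmetries):* Every estimator in Definition 1 satisfies $\Phi(-\mathbf x,\mathcal E)=-\Phi(\mathbf x,\mathcal E)$. If $i\in\mathcal E$, its error $\Phi(\mathbf{Bf}+\sigma\mathbf w,\mathcal E)-\mathbf f$ does not depend on $\varepsilon_i$.

*Proof:* The map $\Phi_0$ is odd. Since $\mathcal V=-\mathcal V$, negating $\mathbf x$ negates each polytope (5). Both kinds of average preserve oddness, (6) because it uses both signs. The first claim follows by induction.

For the second, it suffices to show that $\Phi(\mathbf x+\mathbf{Bv},\mathcal E)=\Phi(\mathbf x,\mathcal E)+\mathbf v$ whenever $\mathbf v\in\operatorname{span}\{\mathbf p_{j_i}:i\in\mathcal E\}$. This holds for $\Phi_0$ by (8), and both averages preserve it. Inductively, such a shift leaves the tests and $\rho_I$ unchanged. It translates the polytope and the point to be projected by $\mathbf v$. ∎

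*Lemma 2 (Valid Tests):* We have $R_0\le17K\sigma_0^2/\Omega$, and all $\mathbf e_t,\mathbf r_t$ have L⁴ norm at most $\Gamma^8\nu$. For t ≥ 1, at the argument $(\mathbf x,\mathcal E_{>g-1})$,

$$\Pr(\mathbf f\notin\mathcal C_t)\le\Gamma^{-C_1},\qquad \mathbb E\rho_I^2\le\frac{T\eta^2}{|I|},\qquad \eta^2:=\frac{C_2^2\ell(\sigma^2+\chi\Delta^2)}{\omega}.$$

Here χ = 0 in Model I and χ = 1 in Model II.

*Proof:* Let Π project onto $\mathbf B_0\mathcal S$, which has dimension at most K. By (8), for every $\mathcal E$,

$$\|\Phi_0(\mathbf x,\mathcal E)-\mathbf f\|\le Z:=5KH+2\sigma\|\Pi\mathbf w_0\|/\sqrt{\omega_0}.$$

We have $KH\le\Gamma^2\nu$, $\Gamma^4\nu\le\sigma_0\le2\Gamma^4\nu$ and $\omega_0\ge\Omega/2$. Therefore

$$R_0\le50K^2H^2+16K\sigma_0^2/\Omega\le17K\sigma_0^2/\Omega .$$

For t ≥ 1, the definition of $\mathbf u_t$ gives $\|\mathbf e_t\|\le\sqrt d\,\Gamma^7\nu+Z$, whose L⁴ norm is at most $\Gamma^8\nu$. Averages preserve this bound, so induction on s gives it for $\mathbf e_0$ and for all $\mathbf r_t$. The vector $\mathbf f$ violates the last constraint of (5) only if $\|\Pi\mathbf w_0\|>\Gamma^2$, which has probability at most exp(−Γ).

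Now fix a pair (I, I′) with block b. None of the estimators $\mathbf u_k$ with k ≤ max I reads block b. Thus $\mathbf z^\circ$ and the tests (4) are independent of $(\mathbf B_b,\mathbf w_b)$. Condition on all other variables, and let $\mathbf a$ be a nonzero test scaled to unit length.

In Model I, $\langle\mathbf c_I-\mathbf f,\mathbf a\rangle$ is centered Gaussian with variance $\sigma^2/\omega_b$.

In Model II, the entries of $\mathbf q$ are independent $\mathcal N(0,\vartheta^2)$, where $\vartheta^2=\sigma^2+\|\mathbf f-\mathbf z^\circ\|^2$. The quantity $\langle\mathbf c_I-\mathbf f,\mathbf a\rangle$ is an average of $\omega_b$ independent centered products of Gaussians, each of subexponential norm at most Cϑ. By Bernstein's inequality [18], for $0<u\le\omega_b$ its magnitude exceeds $C\vartheta\sqrt{u/\omega_b}$ with probability at most 2exp(−u). Moreover $\hat\sigma\ge\vartheta/2$ except with probability $2\exp(-c\omega_b)$. By (2) and the hypothesis on $l_p$,

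$$\omega_b\ge\omega/T\ge C_4\ell/(48C_3).$$

There are at most $\Gamma^{12}$ tests. A union bound gives the stated probability once $C_2$ and $C_4$ are large. Finally, (9) gives $\mathbb E\|\mathbf f-\mathbf z^\circ\|^2\le\Delta^2$, which bounds $\mathbb E\rho_I^2$. ∎

*Lemma 3 (Reports Suppress High Degrees):* For every set A of users,

$$\mathbb E\|\widehat{(\mathbf r_t)}_A\|^2\le\Big(\frac1\Lambda+\exp\Big(-\frac{p|A|}{8n}\Big)\Big)\,\mathbb E\|\widehat{(\mathbf e_t)}_A\|^2 .$$

*Proof:* Let $\phi(\mathcal E)$ be the coefficient of A in $\mathbf u_t(\mathbf x,\mathcal E)-\mathbf f$. The function φ depends on the reports only through the sets drawn for layers before g. By Lemma 1, it vanishes when $\mathcal E$ meets A. Cauchy–Schwarz therefore gives

$$\|\widehat{(\mathbf r_t)}_A\|^2\le\frac1{\Lambda^2}\sum_{\lambda,\lambda'}\mathbf 1\{A\cap\mathcal E_{g,\lambda'}=\emptyset\}\,\|\phi(\mathcal E_{>g}\cup\mathcal E_{g,\lambda})\|^2 .$$

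Each squared norm on the right has mean $\mathbb E\|\widehat{(\mathbf e_t)}_A\|^2$. The terms with λ = λ′ contribute the factor 1/Λ.

For λ ≠ λ′, condition on the selectors, the sets of earlier layers, and $\mathcal E^*=\mathcal E_{>g}\cup\mathcal E_{g,\lambda}$. Given the selectors, this is separate information about each user, so the users remain independent. Only the case $A\cap\mathcal E^*=\emptyset$ contributes. Take i ∈ A.

Given also $\tau_i<g$, user i belongs to $\mathcal E_{g,\lambda'}$ with probability 1/(2n). Given instead $\tau_i\ge g$, the earlier sets carry no further information about i, and (3) gives

$$\Pr(\tau_i=g\mid\tau_i\ge g,\ i\notin\mathcal E^*)\ge\Pr(\tau_i=g,\ i\notin\mathcal E^*)\ge\frac pn\cdot\frac12\Big(1-\frac1{2n}\Big)^n\ge\frac p{4n}.$$

In either case, $i\in\mathcal E_{g,\lambda'}$ has conditional probability at least p/(8n). Multiplying over i ∈ A completes the proof. ∎

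## Appendix B
## Proof of Theorem 3

Put $D=\min\{K,8C_1\ell n/p\}$. By (2) and $n\le6\ell T$, a large $C_3$ ensures

$$T^2\ge3072\,\ell^3D.\tag{10}$$

Let $X^{>}$ be the part of X of degree above D. Define $L_DX=L(X-X^>)$ and $\|X\|_*^2=(X,L_DX)$. Then

$$\|X\|_*\le\sqrt D\,|||X|||,\qquad |||L_DX|||\le\sqrt D\,\|X\|_* .\tag{11}$$

If D = K, then $\mathbf r_t^>=0$. Otherwise Lemma 3 gives $|||\mathbf r_t^>|||^2\le2\Gamma^{-C_1}|||\mathbf e_t|||^2$.

Below, ζ denotes remainders that come from the $\mathbf r_t^>$ or from the events $\{\mathbf f\notin\mathcal C_t\}$. By Lemma 2, Hölder's inequality and K, T ≤ Γ, each is at most $\Gamma^{c_0-C_1/2}\nu^2$, where $c_0$ does not depend on $C_1$. We choose $C_1$ so that every such remainder is at most $\Gamma^{-3}\nu^2\le\Gamma^{-2}\Delta^2$.

*Step 1: The total movement is bounded.* When $\mathbf f\in\mathcal C_t$, projection gives

$$\|\mathbf e_t\|^2+\|\mathbf e_t-\mathbf r_{t-1}\|^2\le\|\mathbf r_{t-1}\|^2.$$

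By (9), $|||\mathbf e_t|||^2=|||\mathbf r_t|||^2+|||\mathbf m_t|||^2$. Telescoping yields $|||\mathbf r_t|||^2\le\Delta^2+\zeta$ and

$$\sum_{t\ge1}|||\mathbf e_t-\mathbf r_{t-1}|||^2+\sum_{t\ge0}|||\mathbf m_t|||^2\le\Delta^2+\zeta.\tag{12}$$

*Step 2: Sibling intervals are nearly conjugate.* Write $\mathbf r_I=\sum_{k\in I}\mathbf r_k$, and define $\mathbf e_I$ and $\mathbf m_I$ in the same way. Let t ∈ I′. The shift $\mathbf v=-2\varepsilon_ia_i\mathbf p_{j_i}$ belongs to $\mathcal V$, and $\mathbf x+\mathbf{Bv}$ is the observation with sign i flipped. By (4) and (9),

$$\mathbf a_{I,\mathbf v}=-2\,\mathbb E[\partial_i\mathbf r_I|\mathcal F_{t-1}].$$

When $\mathbf f\in\mathcal C_t$, both $\mathbf f$ and $\mathbf u_t$ satisfy (5). Hence $|\langle\mathbf e_t,\mathbf a_{I,\mathbf v}\rangle|\le2\rho_I\|\mathbf a_{I,\mathbf v}\|$. Sum this over i and use that $\mathbf e_t$ is $\mathcal F_{t-1}$-measurable. Cauchy–Schwarz, Jensen's inequality and Lemma 2 give

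$$|(\mathbf e_t,L\mathbf r_I)|\le2\eta\sqrt{KT/|I|}\;(\mathbf r_I,L\mathbf r_I)^{1/2}+\zeta .$$

Replacing L by $L_D$ on both sides changes only ζ. Since $\mathbf r_{I'}=\mathbf e_{I'}-\mathbf m_{I'}$, summing over t ∈ I′ and using (11) gives

$$|(\mathbf r_{I'},L_D\mathbf r_I)|\le\Big(2\eta\sqrt{KT|I|}+\sqrt D\,|||\mathbf m_{I'}|||\Big)\|\mathbf r_I\|_*+\zeta.\tag{13}$$

Let $Q_k$ be the sum of $\|\mathbf r_I\|_*^2$ over all dyadic intervals of length $2^k$. Let $X_k$ be the sum of the left side of (13) over the $T/2^{k+1}$ sibling pairs with $|I|=2^k$. Orthogonality and (12) give $\sum|||\mathbf m_{I'}|||^2\le\Delta^2+\zeta$ over these pairs. By Cauchy–Schwarz,

$$X_k\le W\sqrt{Q_k}+\zeta,\qquad W:=2\eta T\sqrt K+2\Delta\sqrt D .\tag{14}$$

*Step 3: The average has a small sign-dependent part.* Expand the squared difference within each pair of singletons. By (11), (12) and (14),

$$Q_0\le\sum_j\|\mathbf r_{2j+1}-\mathbf r_{2j}\|_*^2+2X_0\le2D(\Delta^2+\zeta)+2X_0\le W^2+2W\sqrt{Q_0}.$$

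Thus $\sqrt{Q_0}\le3W$. Merging siblings gives

$$Q_{k+1}\le Q_k+2X_k\le(\sqrt{Q_k}+W)^2 .$$

It follows that $\|\sum_t\mathbf r_t\|_*\le(3+\log_2T)W\le2\ell W$.

Let $\bar{\mathbf r}=\bar{\mathbf z}(\mathbf x,\mathcal E_{>sT})-\mathbf f$. By (9), this is a conditional expectation of $T^{-1}\sum_t\mathbf r_t$. Let $\mathbb E_\varepsilon$ denote the average over the signs alone. Every nonconstant Fourier term has degree at least one, so

$$|||\bar{\mathbf r}-\mathbb E_\varepsilon\bar{\mathbf r}|||^2\le\frac{4\ell^2W^2}{T^2}+\zeta\le32\ell^2\Big(K\eta^2+\frac{D\Delta^2}{T^2}\Big)+\zeta.\tag{15}$$

Step 1 also gives $|||\mathbb E_\varepsilon\bar{\mathbf r}|||^2\le\Delta^2+\zeta$.

*Step 4: Noise averaging contracts the rest.* The risk $R_s$ is evaluated at noise level σ/2. Each term of (6) then evaluates $\bar{\mathbf z}$ at noise level σ, with standard Gaussian noise

$$\mathbf w_{\lambda,\pm}=\tfrac12\mathbf w\pm\tfrac{\sqrt3}2\boldsymbol\xi_{s,\lambda}.$$

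By convexity, (15) also bounds the sign-dependent part of the average.

Fix all variables other than the noise and the signs, and write $\psi(\mathbf w)=\mathbb E_\varepsilon\bar{\mathbf r}$. Lemma 1 and the substitution ε → −ε show that ψ is odd, so it has mean zero. For λ ≠ λ′, the vectors $\mathbf w_{\lambda,\pm}$ and $\mathbf w_{\lambda',\pm}$ have correlation 1/4. In the expected inner product of their images under ψ, the Hermite component of degree k ≥ 1 is multiplied by $4^{-k}$. This inner product is therefore at most $\frac14\mathbb E\|\psi\|^2$. Pairs with λ = λ′ form a fraction 1/Λ of all pairs.

The sign-dependent and sign-independent parts are orthogonal. Hence

$$R_s\le\Big(\frac14+\frac1\Lambda\Big)(\Delta^2+\zeta)+32\ell^2\Big(K\eta^2+\frac{D\Delta^2}{T^2}\Big)+\zeta .$$

By (10), $32\ell^2D/T^2\le1/(16J)$. Since $\omega\ge\Omega/(24\ell^2)$,

$$32\ell^2K\eta^2\le768C_2^2K\ell^5(\sigma^2+\chi\Delta^2)/\Omega .$$

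In Model II, the coefficient of Δ² here is at most 1/(16J) for large $C_4$. In Model I it is zero. The terms involving ζ and 1/Λ total at most Δ²/(8J). This proves the theorem. ∎

## Appendix C
## Proof of Theorems 1 and 2

First assume that the magnitudes lie on the grid and that (8) holds. Put

$$\alpha_0=17K/\Omega,\qquad \alpha_s=(1+1/J)\alpha_{s-1}+4CK\ell^5/\Omega,$$

with C from Theorem 3. All $\alpha_s$ are at least 1/Γ. Lemma 2 and Theorem 3 give $R_s\le\alpha_s\sigma_s^2$ by induction. Since $(1+1/J)^J<3$ and $J\le6\ell$,

$$R_J\le C'\nu^2K\ell^6/\Omega .$$

The final projection cannot increase the error, because $\|\mathbf f\|\le KH$. It also bounds the squared error by $4\Gamma^4\nu^2$ on every outcome.

Condition (8) always holds in Model I. For Model II, recall that the singular values of a k × r standard Gaussian matrix with r ≤ k lie within $\sqrt r+u$ of $\sqrt k$, except with probability 2exp(−u²/2) [18]. Since $\omega_0\ge16K$, condition (8) fails with probability at most $2\exp(-\omega_0/32)\le\Gamma^{-6}$. This adds at most $4\nu^2\Gamma^{-2}$ to the risk.

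For general magnitudes, round each $a_i$ down to the grid and call the resulting signal $\mathbf f'$. Then $\|\mathbf f-\mathbf f'\|\le\nu\Gamma^{-7}$. Put $\mathbf G=\mathbf I$ in Model I. Given the signs and $\mathbf G$, the two laws of $\mathbf y_p$ differ in total variation by at most $\|\mathbf G(\mathbf f-\mathbf f')\|/\nu$, whose mean is at most $\Gamma^{-6}$. The risk for $\mathbf f$ is therefore at most twice the risk for $\mathbf f'$, plus $O(\nu^2\Gamma^{-2})$. Since Ω ≤ Γ, both risk bounds follow.

It remains to count operations. Evaluating the tuple $(\mathbf z_{k,t})_{k\le t}$ at one argument takes at most $\Lambda(|\mathcal V|+1)$ evaluations of the preceding layer, Λ quadratic programs, and $\Gamma^{O(1)}$ further operations. Formula (6) takes 2Λ evaluations. The total is $\Gamma^{O(JT)}$, which is (7) by (2). ∎
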